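# Threshold RAT Selection Can Be Exponentially Suboptimal in an LTE-WiFi Network with a Voice Blocking Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Roy, Chaporkar and Karandikar maximize the throughput of an LTE-WiFi network subject to a bound $B_{\max}$ on voice blocking, and state that optimal voice admission is of threshold type. We show that this statement is false and determine how much threshold policies can lose. With $C$ LTE resource blocks and a fixed $B_{\max}\in(0,1)$, the worst-case ratio between the optimal throughput and that of the best stationary randomized threshold policy is $(e/(1-B_{\max}))^C$, up to polynomial factors in $C$. The upper bound is achieved by admitting every voice user that fits. For an exponentially small $B_{\max}$, an exponential loss can persist under arbitrary time-sharing of threshold policies. The latter example allows any ratio greater than one between the mean voice and data holding times. Both lower bounds use a heavily contended access point whose peak rate far exceeds the LTE rates. Strict suboptimality needs much less: it occurs under heavy data load and long voice calls whenever total WiFi throughput declines near the user limit, under mild conditions on the capacities and rates.

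**Index Terms:** User association, LTE-WiFi offloading, CMDP, threshold policy, lower bound.

## I. Introduction

In a network that combines Long Term Evolution (LTE) and WiFi, voice users need LTE, whereas data users can be served by either Radio Access Technology (RAT). A controller can therefore make room for a call by offloading a data user to WiFi. This increases contention at the access point, so voice blocking has to be traded against total throughput.

In [1], this trade-off is formulated as a Constrained Markov Decision Process (CMDP), and two structural results are stated. The first places data users by a threshold on the WiFi population. The second, [1, Lemmas 5 and 6], says that a voice user is admitted only while the number of voice users is below a threshold. The second result is what allows a controller to restrict attention to a small class of policies.

In this paper, we ask how far the best policy of that class can be improved. We find that the placement rule is correct, but that the restriction on voice admission can cost a factor exponential in the LTE capacity.

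### A. Related Work

For loss systems with a common service rate, threshold rules are optimal without constraints [4], and randomized threshold rules are optimal under a blocking constraint [5], [6]. For two classes with different service rates, switching curves are derived in [7], [8]. Monotonicity of the thresholds is obtained in [8] only under restrictive conditions. Trunk reservation is asymptotically optimal in heavy traffic even with unequal holding times [9]. In these works the rewards are additive over users, which is not the case in a contended WiFi cell [3].

For heterogeneous networks, irregular switching curves are observed numerically in a WLAN-UMTS model in [10]. The learning algorithms of [2] build on threshold optimality in the LTE-WiFi setting. We are not aware of an earlier bound on the throughput lost by threshold policies in the model of [1].

Our proofs use standard tools: time-scale separation, product-form distributions [12], and the exponential change of measure used in hypothesis testing [13].

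### B. Our Contribution

- We show that Lemmas 5 and 6 of [1] each fail, for suitable traffic, when total WiFi throughput declines near the user limit (Theorem 1 gives the exact conditions).
- For every fixed $B_{\max}\in(0,1)$, we determine the worst-case loss of stationary threshold policies up to a factor $O(C^{7/2})$ (Theorem 2).
- We construct networks with an exponentially small $B_{\max}$ in which time-sharing of threshold policies still loses a factor $e^{\Omega(C)}$ (Theorem 3).

Sections II and III describe the model and the problem. Sections IV and V state the results, Section VI evaluates the lower bound numerically, and Section VII concludes. Proofs are in the Appendices.

## II. System Model

We use the model of [1].

### A. State Space

A state $(i,j,k)$ counts the voice users in LTE, the data users in LTE and the data users in WiFi. It satisfies $i+j\le C$ and $k\le W$. Voice and data users arrive as independent Poisson processes of rates $\lambda_v,\lambda_d$. Their holding times are exponential with rates $\mu_v,\mu_d$, regardless of the RAT. Write
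$$\rho_v=\lambda_v/\mu_v,\quad \rho_d=\lambda_d/\mu_d,\quad n=j+k,\quad m=i+n,\quad N=C+W.$$

### B. Action Space

A data user joins either RAT and is blocked only if both are full. A voice user is blocked, admitted to LTE, or admitted while one data user is offloaded to WiFi. Blocking is not allowed in the empty system. After a departure, one data user may be moved into the RAT where the departure occurred.

### C. Rewards and Costs

The throughput in state $(i,j,k)$ is $iR_V+jR_D+T(k)$. Here $R_V,R_D>0$ are the LTE bit rates, and $T(k)\ge0$ is the total WiFi throughput, with $T(0)=0$. The following assumption from [1] is made throughout.

**Assumption 1.** There is $k_{th}\le W$ such that $T(k+1)-T(k)>R_D$ for $k<k_{th}$, and $T(k+1)-T(k)\le R_D$ for $k\ge k_{th}$.

Let $K=C+k_{th}$. For a given policy, $V$ denotes the long-run average throughput and $B$ the long-run fraction of voice arrivals that are blocked. By Little's law,
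$$\mathbb E[i]=\rho_v(1-B).\tag{1}$$

## III. Problem Formulation and Solution Methodology

### A. Problem Formulation

Let $V^*$ be the maximum of $V$ subject to $B\le B_{\max}$. The first lemma restates the placement rule of [1] in a form that removes one state variable.

**Lemma 1.** A data user is admitted if and only if $m<N$. A voice user can be admitted if and only if $i<C$ and $m<N$. Given $(i,n)$, throughput is maximized by placing
$$k^*(i,n)=\max\{\min(n,k_{th}),\,m-C\}$$
users in WiFi, and the available actions can maintain this placement at all times. The resulting data throughput $d(i,n)$ satisfies $0\le d(i,n)\le d(0,n)$.

*Proof.* See Appendix A.

We use this placement from now on. A stationary policy is then given by voice admission probabilities $a(i,n)$, with $a(0,0)=1$ and with $a=0$ when $i=C$ or $m=N$. The empty state is reachable from every state, so the stationary distribution is unique. The long-run state-action frequencies of any non-anticipating policy, or of any mixture of policies, satisfy the balance equations of a stationary policy. Hence stationary policies attain $V^*$ [11].

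### B. Threshold Policies

In the coordinates $(i,n)$, Lemmas 5 and 6 of [1] imply, respectively, the following conditions for $i<C$:
$$a(i+1,n)\le a(i,n)\qquad\text{if } i+1+n<K,\tag{T1}$$
$$a(i+1,n-1)\le a(i,n)\qquad\text{if } i+n\ge K.\tag{T2}$$
Condition (T2) says that, when LTE is full and the WiFi population is fixed, more voice users make admission less likely.

We call a stationary policy satisfying (T1) and (T2) a *threshold policy*. This class contains every policy that randomizes at each decision epoch between pure policies with the structure stated in [1]. That is the randomization used there for the CMDP.

Let $V^{\rm th}$ be the largest throughput of a feasible threshold policy. Let $V^{\rm mix}$ be the supremum over feasible finite *mixtures* of threshold policies. A mixture selects one of its components at time zero, or time-shares them over long periods, so that both $V$ and $B$ are averaged. Clearly $V^{\rm th}\le V^{\rm mix}\le V^*$.

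The threshold policy that admits whenever possible is called *admit-all*. Its throughput is denoted by $V^{\rm all}$.

**Lemma 2.** Admit-all minimizes $B$. In particular, it is feasible whenever any policy is.

*Proof.* See Appendix A.

### C. Long Voice Calls

Let $p_i$ be the Poisson($\rho_d$) distribution conditioned on $\{0,\dots,N-i\}$. Define
$$F(i)=iR_V+\sum_np_i(n)d(i,n),\qquad \bar a_i=\sum_np_i(n)a(i,n).$$
Let $x(a)$ be the distribution on $\{0,\dots,C\}$ determined by
$$(i+1)x_{i+1}=\rho_v\bar a_ix_i.\tag{2}$$

**Lemma 3.** Let $\mu_v/\mu_d\to0$ with the loads, capacities and bit rates fixed. Then, uniformly in $a$, the stationary law of $i$ tends to $x(a)$, and $V$ tends to $\sum_ix_i(a)F(i)$.

*Proof.* See Appendix A.

## IV. Structure of the Optimal Policy

**Theorem 1.** Suppose that $C\ge2$, $1\le k_{th}\le W-2$, $R_V<R_D$ and
$$T(W-2)>T(W-1).$$
Fix $\rho_v>0$. For every sufficiently large $\rho_d$, and then every sufficiently small $\mu_v/\mu_d$, there is a feasible $B_{\max}$ with the following property. Among feasible mixtures of policies that each satisfy at least one of (T1) and (T2), the supremum of $V$ is strictly less than $V^*$.

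**Corollary 1.** In the setting of Theorem 1, there is a multiplier $\beta\ge0$ for which no stationary maximizer of $V-\beta B$ satisfies (T1), and none satisfies (T2).

*Proof.* See Appendix B.

The physical reason is that the limit $W$ caps the damage done by contention. When WiFi is already nearly always full, a further call does less harm than the previous one did. Thus $F$ is convex, and it pays to block when there are *few* voice users.

The inductions in [1, Appendices C and D] do not detect this effect. Each uses one form of the optimality equation, in which a data arrival is always admitted, and omits the states where that form changes.

## V. Throughput Loss of Threshold Policies

### A. Stationary Threshold Policies

Let $\Gamma(C,B_{\max})$ be the supremum of $V^*/V^{\rm th}$ over all feasible networks with the given $C$ and $B_{\max}$.

**Proposition 1.** Every feasible network with $B_{\max}<1$ satisfies
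$$V^*\le(C+1)\left(\frac{e}{1-B_{\max}}\right)^CV^{\rm all}.$$

For the lower bound, we use the curve
$$T(k)=kq^{k-1},\qquad 0<q\le\tfrac12,\qquad R_V<R_D<1.\tag{3}$$
Up to scaling, this is the throughput of slotted random access with attempt probability $1-q$. It satisfies Assumption 1 with $k_{th}=1$, and its per-user throughput decreases in $k$. Any prescribed minimum per-user rate can be met by rescaling all bit rates, which leaves throughput ratios unchanged.

Let $Z(s)=\sum_{i=0}^Cs^i/i!$. Let $x^s$ be the distribution $x^s_i=s^i/(i!\,Z(s))$ on $\{0,\dots,C\}$, and let $\ell(s)$ be its mean.

**Proposition 2.** Let $0<\sigma<\rho_v$ and $B_{\max}=1-\ell(\sigma)/\rho_v$. Over networks of the form (3) with these values of $C$, $\rho_v$ and $B_{\max}$, and with $\mu_v<\mu_d$,
$$\sup\frac{V^*}{V^{\rm th}}\ge\left(1-\frac{\ell(\sigma)}{\ell(\rho_v)}\right)Z(\sigma).$$

**Theorem 2.** For every $B_{\max}\in(0,1)$ there is $c>0$ such that, for all sufficiently large $C$,
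$$c\,C^{-5/2}\left(\frac e{1-B_{\max}}\right)^C\le\Gamma(C,B_{\max})\le(C+1)\left(\frac e{1-B_{\max}}\right)^C.$$

*Proof.* See Appendix C for both propositions and the theorem.

Thus, in the worst case, optimizing over all threshold policies improves on the guarantee of admit-all by only a polynomial factor. In the examples, nearly all throughput is earned when no call is active. A threshold policy spreads its blocking over time and rarely reaches this situation. A better policy concentrates its blocking there.

### B. Time-Sharing of Threshold Policies

The better policy just described imitates time-sharing, so one may hope that time-sharing repairs the threshold class. The next result shows that it does not. Let $u=12(1-\ln2)$.

**Theorem 3.** For every $r>1$ there is $c>0$ with the following property. For all sufficiently large integers $v$, consider
$$C=5v,\quad\rho_v=v,\quad\rho_d=23v,\quad\mu_d=r\mu_v,\quad B_{\max}=e^{-uv},$$
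with $T(k)=k2^{1-k}$ and $R_V<R_D\le e^{-12v}$. For all sufficiently large $W$, this network is feasible and
$$V^*\ge e^{cv}V^{\rm mix}.$$

*Proof.* See Appendix D.

Together with Proposition 1, this gives a loss of $e^{\Theta(C)}$ for these networks. The constant $c$ is small and has not been optimized.

With a small blocking budget, the controller should block only when a period of low contention is approaching. Since calls outlast data sessions, a shortage of voice users predicts such a period better than an equal shortage of data users. Condition (T2) prevents the controller from using this information.

**Remark 1.** The lower bounds in this section use only (T2). The upper bound uses only admit-all, which has every monotonicity property in [1, Lemmas 5 and 6]. The results therefore hold whether the class is defined by (T2) alone or by all of those properties.

## VI. Numerical Results

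Table I evaluates Proposition 2 at $C=10$ and $\rho_v=10$, a capacity and a voice load that occur in the simulations of [1]. The remaining parameters are those of our worst-case family, so the table does not describe the simulated 802.11g network.

**Table I: Lower bounds on the worst-case ratio $V^*/V^{\rm th}$.**

| $\sigma$ | $B_{\max}$ | $Z(\sigma)$ | Lower bound |
|---|---|---|---|
| 9 | 0.251 | 5720.7 | 266 |
| 8 | 0.297 | 2432.1 | 256 |
| 7 | 0.355 | 988.6 | 176 |

## VII. Conclusion

Under a voice blocking constraint, threshold admission is not optimal in general in the LTE-WiFi model of [1]. For fixed $B_{\max}$, the worst-case loss of stationary threshold policies grows exponentially in $C$ with base $e/(1-B_{\max})$. Under a stringent constraint, time-sharing can also lose exponentially. Solving the CMDP without imposing a threshold structure remains valid.

The exponential examples require a very large ratio of peak WiFi rate to LTE rate. Theorem 1 does not, but its heavy data load puts $B_{\max}$ close to one. We have not determined the loss for bounded rate ratios, or the structure of the unconstrained optimum when $R_V<R_D$.

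## Appendix A: Proofs of Lemmas 1–3

*Lemma 1.* The admission conditions follow from the action space. Given $(i,n)$, the feasible WiFi populations form the interval
$$\max(0,m-C)\le k\le\min(n,W).$$
The data throughput is $nR_D+T(k)-kR_D$. By Assumption 1, it is maximized at the point of the interval nearest to $k_{th}$, which is $k^*$. The interval shrinks as $i$ grows, so $d(i,n)\le d(0,n)$.

An admission raises $k^*$ by zero or one, and a departure lowers it by zero or one. For each type of event, the available actions realize both changes whenever the resulting state is feasible. ∎

*Lemma 2.* Couple admit-all, in state $(i,n)$, with another policy, in state $(i',n')$. Start both empty and use common arrivals. Synchronize the departures of a class whenever its two counts are equal. We claim that $i\ge i'$ and $n\le n'$ at all times.

Departures preserve these inequalities. A voice arrival could violate them only if $i=i'<C$ and $i+n=N>i'+n'$, which requires $n>n'$. A data arrival could violate them only if $n=n'$ and $i'+n'=N>i+n$, which requires $i'>i$. This proves the claim, and (1) gives the lemma. ∎

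*Lemma 3.* Take any sequence of policies with $\mu_v/\mu_d\to0$. Pass to a subsequence on which the policies converge to $a$ and their stationary distributions converge to $\pi$.

Divide the balance equations by $\mu_d$. The voice terms vanish in the limit, so $\pi(i,n)=x_ip_i(n)$ for some distribution $x$. Flow balance between voice populations $i$ and $i+1$ gives
$$(i+1)\sum_n\pi(i+1,n)=\rho_v\sum_n\pi(i,n)a(i,n),$$
both before and after the limit. This is (2), so $x=x(a)$. Uniformity follows because $x(a)$ is continuous on the compact set of policies. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

*Step 1: $F$ is decreasing and convex.* Put $s=N-i$ and $t_l=T(W-l)-T(W)$. For $l=0,1,2$, the state $n=s-l$ has $k^*=W-l$ and a full LTE cell. Under $p_i$, these three states have relative weights $1$, $s/\rho_d$ and $s(s-1)/\rho_d^2$. All other states have total weight $O(\rho_d^{-3})$. Hence
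$$F(i)=iR_V+(C-i)R_D+T(W)+\frac{t_1s}{\rho_d}+\frac{t_2s(s-1)-t_1s^2}{\rho_d^2}+O(\rho_d^{-3}).$$
The first differences of $F$ tend to $R_V-R_D<0$. The second differences equal
$$2\,[T(W-2)-T(W-1)]\,\rho_d^{-2}+O(\rho_d^{-3}).$$
Fix $\rho_d$ so large that $F$ is strictly decreasing and strictly convex.

*Step 2: a reversed threshold.* Let $a^\circ$ block when $i=0$ and $n\ge1$, and otherwise admit whenever possible. Put $x^\circ=x(a^\circ)$; all its entries are positive.

Let $\mathcal H$ be the convex hull of the distributions $x(a)$ for which $a$ satisfies (T1) or (T2). This set is compact. Every $x\in\mathcal H$ satisfies
$$(i+1)x_{i+1}\le\rho_v[1-p_i(N-i)]\,x_i,\qquad1\le i<C,\tag{4}$$
and $x^\circ$ satisfies (4) with equality.

We claim that $x^\circ\notin\mathcal H$. Otherwise, every component of a convex combination representing $x^\circ$ has equality in (4) at $i=1$. Each component has $x_0,x_1>0$, because $a(0,0)=1$. It therefore has $a(1,n)=1$ for all $n\le N-2$.

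Now (T1) forces $a(0,1)=1$, and (T2) forces $a(0,K)=1$. In either case the component has $x_1>\rho_vp_0(0)x_0$. This contradicts $x_1^\circ=\rho_vp_0(0)x_0^\circ$.

*Step 3: comparison.* Let $x\in\mathcal H$ have mean at least that of $x^\circ$, and put $y=x-x^\circ\ne0$. By (4), $x_i/x_i^\circ$ is nonincreasing for $i\ge1$. If $y_1\le0$, the condition on the mean would force $y=0$. Hence there is $l\ge1$ with $y_i>0$ for $1\le i\le l$ and $y_i\le0$ for $i>l$.

The chord slopes $s_i=(F(i)-F(0))/i$ are negative and strictly increasing. Set $s_{C+1}=0$. Then
$$\sum_iy_iF(i)=\sum_{i\ge1}iy_i(s_i-s_{l+1})+s_{l+1}\sum_iiy_i<0.\tag{5}$$

For each value of $\mu_v/\mu_d$, let $B_{\max}$ be the blocking probability of $a^\circ$. Suppose the theorem fails along a sequence with $\mu_v/\mu_d\to0$. Then Lemma 3, (1) and compactness give an $x\in\mathcal H$ whose mean and average of $F$ are at least those of $x^\circ$. This contradicts (5). ∎

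*Corollary 1.* The pairs $(V,B)$ of the mixtures in Theorem 1 form a compact convex set. By (2) and Lemma 3, admit-all has $B<B_{\max}$ when $\mu_v/\mu_d$ is small. Lagrange duality therefore gives $\beta\ge0$ such that the best feasible mixture has throughput
$$\max_a\,[V(a)-\beta(B(a)-B_{\max})],$$
where $a$ ranges over the policies satisfying (T1) or (T2). If one of these policies maximized $V-\beta B$ over all stationary policies, this value would be at least $V^*$. That contradicts Theorem 1. ∎

## Appendix C: Proofs of Propositions 1, 2 and Theorem 2

*Proposition 1.* Let $P(n)$ be the law of the data population under a feasible stationary policy. Flow balance gives $(n+1)P(n+1)\le\rho_dP(n)$. Equality holds for $n<W$, since the system cannot then be full. Put
$$Z_W=\sum_{n\le W}\frac{\rho_d^n}{n!},\qquad S=\sum_{n\le N}d(0,n)\frac{\rho_d^n}{n!}.$$
Then $P(n)\le\rho_d^n/(n!Z_W)$ for all $n$. By Lemma 1, the data throughput of the policy is at most $S/Z_W$.

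Admit-all is reversible, with stationary distribution $\rho_v^i\rho_d^n/(i!\,n!\,G)$, where $G$ is the normalizing constant. The states with $i=0$ alone give it data throughput $S/G$. By Lemma 2, its voice throughput is at least that of any other policy. It remains to bound $G/Z_W$.

Grouping the terms of $G$ by $l=\max(0,n-W)$ gives
$$\frac G{Z_W}\le\sum_{l=0}^C\Bigg(\sum_{i\le C-l}\frac{\rho_v^i}{i!}\Bigg)\prod_{t=1}^l\frac{\rho_d}{W+t}.\tag{6}$$
Let $\gamma=1/(1-B_{\max})$ and $z=\rho_v/\gamma$. Feasibility gives $z\le\mathbb E[i]\le C$. A full system blocks voice users, so $\Pr(m=N)\le B_{\max}$. Consequently $\mathbb E[n]\ge\rho_d/\gamma$, and hence $\rho_d\le\gamma(W+C-z)$.

The inner sum in (6) is at most $\gamma^{C-l}e^z$. The product is at most
$$\gamma^l\prod_{t=1}^l\max\Big(1,\frac{C-z}t\Big)\le\gamma^le^{C-z}.$$
Thus $G/Z_W\le(C+1)(e\gamma)^C$. ∎

*Proposition 2.* We first construct a sequence of networks of the form (3) along which:

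1. $F(i)/F(0)\to0$ for $1\le i\le C$;
2. $\bar a_{i+1}\le\bar a_i+o(1)$, uniformly over policies satisfying (T2);
3. $p_0(0)\to0$, and $p_i(N-i)\to0$ for every $i$.

Fix $q$ and $\rho_d$, and let $W\to\infty$ and $R_D\to0$. Each $p_i$ tends to the law of a Poisson($\rho_d$) variable $Y$. Also $F(i)$ tends to
$$\mathbb E[T(\max(1,i+Y-C));\,Y\ge1]=q^{i-C-1}e^{-(1-q)\rho_d}(q\rho_d+i-C)+O(\rho_d^Ce^{-\rho_d}),$$
where the error estimate is for $\rho_d\to\infty$. Hence $F(i)/F(0)\to q^i$ as $\rho_d\to\infty$.

Furthermore, (T2) gives
$$\bar a_{i+1}\le\bar a_i+\sum_n|p_{i+1}(n)-p_i(n+1)|+\sum_{n<K}p_{i+1}(n).$$
Both sums vanish in the same iterated limit. Letting $q\to0$ last and taking a diagonal sequence gives properties 1–3. In each network, choose $\mu_v/\mu_d$ so small that the errors in Lemma 3 are $o(1)$ for the law of $i$ and $o(F(0))$ for $V$.

Consider feasible threshold policies along this sequence. Any subsequential limit $x$ of their voice distributions has mean at least $\ell(\sigma)$. By property 2, it satisfies (2) with nonincreasing $\bar a_i$. Hence $x_i/x_i^\sigma$ is unimodal in $i$.

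If $x_0>x_0^\sigma$, then $x-x^\sigma$ is positive on an initial interval and nonpositive afterwards. The mean of $x$ would then be less than $\ell(\sigma)$. Thus $x_0\le1/Z(\sigma)$, and property 1 gives
$$\limsup V^{\rm th}/F(0)\le1/Z(\sigma).$$

Now consider the policy that admits with probability $\theta$ when $i=0$ and $n\ge1$, and otherwise admits whenever possible. By property 3, its voice distribution tends to $(1-w)\delta_0+wx^{\rho_v}$, where $\delta_0$ is the unit mass at zero. Every $w\in(0,1)$ arises from some $\theta\in(0,1)$.

If $w>\ell(\sigma)/\ell(\rho_v)$, this policy is eventually feasible, and $\liminf V/F(0)\ge1-w$. Letting $w$ decrease to $\ell(\sigma)/\ell(\rho_v)$ completes the proof. ∎

*Theorem 2.* The upper bound is Proposition 1. For the lower bound, write $b=B_{\max}$ and choose
$$\sigma=\frac{C-2/b}{1-b},\qquad\rho_v=\frac{\ell(\sigma)}{1-b}.$$

For $s>C$, we have $x^s_{i-1}/x^s_i\le C/s$. Comparing $C-i$ with a geometric variable gives
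$$x^s_C\ge1-C/s,\qquad C-\ell(s)\le C/(s-C).$$
Since $C/(\sigma-C)\to(1-b)/b$, we have $\ell(\sigma)\ge C-1/b$ for large $C$. Hence $\rho_v/\sigma\ge1+1/C$.

For large $C$ and $s\in[\sigma,\rho_v]$, we also have $1-b\le C/s\le1-b/2$. Therefore
$$s\ell'(s)=\operatorname{Var}_{x^s}(i)\ge x^s_Cx^s_{C-1}\ge b^2(1-b)/4.$$
Integrating, and using $\ell(\rho_v)\le C$, gives $1-\ell(\sigma)/\ell(\rho_v)=\Omega(C^{-2})$. By Stirling's formula,
$$Z(\sigma)\ge\sigma^C/C!=\Omega\big(C^{-1/2}(e/(1-b))^C\big).$$
Proposition 2 now gives the result. ∎

## Appendix D: Proof of Theorem 3

Take $\mu_v=1$. Implied constants depend only on $r$.

### 1) Removing the WiFi limit

Let the *shadow system* keep every arrival, blocked or not, for its full holding time. It consists of two independent infinite-server queues. Its stationary law is
$$\Pi=\mathrm{Poisson}(v)\otimes\mathrm{Poisson}(23v).$$

Consider a policy whose decisions depend on the current state, the history of the shadow system, the time and independent coins. Run it with finite $W$ and with $W=\infty$, using the same randomness. The two runs agree from any instant at which the shadow system is empty until its population reaches $N$.

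The fraction of time spent in shadow busy periods that reach $N$ tends to zero as $W\to\infty$. Both $i$ and the throughput are bounded. Hence, for fixed $v$, the values of $V$ and $B$ in the two runs differ by $o(1)$, uniformly over policies.

A finite-$W$ policy extended by $a=0$ for $m\ge N$ retains (T2). It therefore suffices to work with $W=\infty$ and compare:

- mixtures of policies satisfying (T2), with average blocking at most $2e^{-uv}$;
- one policy with blocking at most $\frac12e^{-uv}$.

### 2) Notation

Let $\Lambda(y;\lambda)=y\ln(y/\lambda)-y+\lambda$, so that $u=\Lambda(12;24)$. For $0\le s\le1$, define
$$\nu(s)=24-\frac s2-\frac{23s^r}2,\qquad\Phi(s)=\frac s2+\Lambda(12;\nu(s)).$$
We have $\nu(1)=12$, $\Phi(0)=u>\frac12$ and $\Phi(1)=\Phi'(1)=\frac12$. Hence $\Phi$ attains its minimum $\Phi^*<\frac12$ at some $s_*\in(0,1)$. Put $\nu_*=\nu(s_*)>12$ and $D=e^{-23v/2}$.

Suppose the system starts at $(i,n)$ and admits no voice user for time $t$. With $s=e^{-t}$, the expectation of $2^{-m}$ at the end of this time is
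$$\Psi_s(i,n)=(1-s/2)^i(1-s^r/2)^ne^{-23v(1-s^r)/2}.$$
Admitting voice users can only reduce this expectation. Direct multiplication gives
$$\Pi(i,n)\Psi_s(i,n)=De^{-vs/2}Q_s(i,n),\tag{7}$$
where
$$Q_s=\mathrm{Poisson}(v(1-s/2))\otimes\mathrm{Poisson}(23v(1-s^r/2)).$$

### 3) Upper bound for threshold policies

Fix a stationary policy satisfying (T2), with blocking probability $b$. Put $\eta=1-a$, with $\eta=1$ for $i\ge C$.

Call a blocked voice user who is still in the shadow system a *ghost*. By Little's law, a ghost is present with probability at most $vb$. Without ghosts, the real and shadow states coincide. Since Poisson arrivals see time averages,
$$\sum_{i,n}\Pi(i,n)\eta(i,n)\le b+vb.\tag{8}$$

We claim that, for every $s$,
$$\sum_{i,n}\Pi\,\eta\,\Psi_s\le De^{-v\Phi(s)}\big[1+(1+v)be^{uv}\big].\tag{9}$$

For $m\le12v$, use $\eta\le1$ and (7). Under $Q_s$, the total $m$ is Poisson with mean $v\nu(s)\ge12v$. The Chernoff bound shows that these states contribute at most $De^{-v\Phi(s)}$.

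On a diagonal $i+n=m>12v$, the function $\eta$ is nondecreasing in $i$ by (T2). The function $\Psi_s$ is nonincreasing in $i$, because $s\ge s^r$. Chebyshev's association inequality gives
$$\mathbb E_\Pi[\eta\Psi_s\mid m]\le\mathbb E_\Pi[\eta\mid m]\;\mathbb E_\Pi[\Psi_s\mid m].$$
Given $m$, the count $i$ is Binomial$(m,1/24)$. Therefore
$$\mathbb E_\Pi[\Psi_s\mid m]=(\nu(s)/24)^me^{-23v(1-s^r)/2}.$$
This is nonincreasing in $m$ and equals $De^{uv-v\Phi(s)}$ at $m=12v$. Summing over the diagonals and using (8) proves (9).

Next, observe the stationary system on $[-L,0]$, where $L=\ln v$. We split the expectation of $2^{-m}$ at time zero into three cases.

- *A ghost is present at time $-L$.* The contribution is at most $vb\max\Psi_{1/v}\le e^{12}vbD$. Note that $D=De^{-v\Phi(0)}e^{uv}$.
- *No ghost is present at $-L$, and nobody is blocked in the interval.* The real and shadow states agree at time zero. The contribution is at most $\mathbb E_\Pi[2^{-m}]=De^{-v\Phi(1)}$.
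- *No ghost is present at $-L$, and the first block occurs at $-t$.* Just before that block, the two states agree. The intensity of such a block in state $(i,n)$ is at most $v\Pi(i,n)\eta(i,n)$. The contribution is at most $v\int_0^L\sum\Pi\,\eta\,\Psi_{e^{-t}}\,dt$.

Combining the three cases with (9) gives
$$\mathbb E[2^{-m}]\le De^{-v\Phi^*+O(\ln v)}(1+be^{uv}).$$

The WiFi throughput is at most $2^{C+1}m2^{-m}$, and $m2^{-m}\le24v(2^{-m}+2^{-24v})$. The LTE throughput is at most $Ce^{-12v}$. Since $2^{-24v}\le e^{-12v}\le De^{-v\Phi^*}$, we obtain
$$V\le2^CDe^{-v\Phi^*+O(\ln v)}(1+be^{uv}).$$
This bound is affine in $b$. Every mixture with average blocking at most $2e^{-uv}$ therefore satisfies
$$V\le2^CDe^{-v\Phi^*+O(\ln v)}.\tag{10}$$

### 4) A better policy

For $12\le y<\nu_*$, put
$$(\xi_1,\xi_2)=\frac y{\nu_*}\Big(1-\frac{s_*}2,\ 23\Big(1-\frac{s_*^r}2\Big)\Big),\qquad U=\Lambda(\xi_1;1)+\Lambda(\xi_2;23).$$
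We have $\xi_1+\xi_2=y$. Since $r>1$ and $0<s_*<1$, we also have $\xi_1\ne\xi_2/23$. The strict log-sum inequality gives $U>\Lambda(y;24)$, so $U>u$ at $y=12$.

Fix $y$ slightly above $12$ such that $U>u$ still holds, and define $c>0$ by
$$2c=\Lambda(12;\nu_*)-\Lambda(y;\nu_*).$$
For the state $X=(\lfloor v\xi_1\rfloor,\lfloor v\xi_2\rfloor)$, Stirling's formula gives
$$\Pi(X)=e^{-vU+O(\ln v)},\qquad Q_{s_*}(X)=e^{-v\Lambda(y;\nu_*)+O(\ln v)}.\tag{11}$$

The controller simulates the shadow system by drawing virtual holding times for blocked users. It divides time into periods of length $t_*=-\ln s_*$. If the shadow state is $X$ at the start of a period, it blocks all voice users during that period, except those who find the system empty. In every other period, it admits whenever possible.

The blocking probability of this policy is at most
$$\Pi(X)+\Pr\{\mathrm{Poisson}(v)\ge5v\}\le e^{-vU+O(\ln v)}+e^{-v\Lambda(5;1)}.$$
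We have $U>u$ and $\Lambda(5;1)=5\ln5-4>4>u$. The blocking probability is therefore at most $\frac12e^{-uv}$ for large $v$.

Consider a time $t\in[t_*-1/v,t_*]$ after the start of a blocking period, and put $s=e^{-t}$. Let $m'$ count all data users, together with the surviving shadow voice users from the start of the period. At most one user admitted to an empty system during the period can be present, so $m\le m'+1$. On the event $n>C$, the WiFi throughput is thus at least $2^{C-m'}$.

Tilt the law of the system by the weight $2^{-m'}/\Psi_s(X)$. Under the tilted law, $n$ is the sum of independent variables with distributions
$$\mathrm{Binomial}\Big(\lfloor v\xi_2\rfloor,\frac{s^r/2}{1-s^r/2}\Big)\quad\text{and}\quad\mathrm{Poisson}\Big(\frac{23v(1-s^r)}2\Big).$$
Since $y/\nu_*\ge\frac12$, its mean is at least $23v/4-O(1)$. Its variance is $O(v)$. Hence $n>C=5v$ with tilted probability tending to one.

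On the time interval considered, $\Psi_s(X)=\Theta(\Psi_{s_*}(X))$. The expected throughput there is consequently $\Omega(2^C\Psi_{s_*}(X))$. Such intervals occupy a fraction $\Pi(X)/(vt_*)$ of all time. By (7) and (11),
$$V\ge2^CDe^{-v(s_*/2+\Lambda(y;\nu_*))-O(\ln v)}=2^CDe^{-v\Phi^*+2cv-O(\ln v)}.$$
For large $v$, this exceeds the bound (10) by a factor of at least $2e^{cv}$. Taking $W$ sufficiently large, as in part 1, completes the proof. ∎
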